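\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{On the minimal martingale measure and the value of observing the factor in Risk Sensitive control Asset Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability of the factor process under the minimal martingale measure (MMM) is a common hypothesis in risk sensitive asset management, and Fleming and Sheu asked what role it plays. We show that it governs the long-run value of observing the factor. Our factor models are nonlinear, smooth, nondegenerate and stationary, with constant volatilities. A logarithmic investor who sees the prices and the unspanned shocks, but not the factor, loses growth at the exact rate $\lambda^+-\kappa$. Here $\lambda^+$ is the sum of the positive Lyapunov exponents of the MMM factor equation along the observed paths, and $\kappa$ is its fibre entropy. In complete markets, for every risk sensitivity $\theta>0$, hiding the factor amounts to subtracting this quantity from the payoff of a game against the market. With one factor and one stock that spans it, this gives the optimal growth rate under partial information explicitly, through the smaller of two Schr\"odinger eigenvalues. In the stationary Kuroda--Nagai model, complete or not, the loss vanishes for all $\theta\ge0$ if and only if the drift matrix under the MMM has no eigenvalue with positive real part.
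\end{abstract}

\noindent\emph{Keywords:} Risk sensitive control; minimal martingale measure; partial information; Lyapunov exponents; Pesin's formula.

\noindent\emph{AMS classification:} 91G10; 93E11; 37H15.

\section{Introduction}

In Risk Sensitive control Asset Management an investor with risk sensitivity $\theta>0$ ranks a strategy $h$, with terminal wealth $V^h(T)$, by
\[
J(h,T;\theta)=-\frac2\theta\log E\big[V^h(T)^{-\theta/2}\big].
\]
The limiting case is the logarithmic criterion $J(h,T;0)=E\log V^h(T)$.

Bielecki and Pliska \cite{BP} studied the long-run problem for a Gaussian factor whose noise is independent of that of the stocks. Kuroda and Nagai \cite{KN} allowed correlation, assuming that the factor is stable under the F\"ollmer--Schweizer minimal martingale measure (MMM). The same hypothesis underlies the downside risk theory of \cite{HNS,N}. Fleming and Sheu \cite{FS}, and later F\"ollmer and Schweizer \cite{FoS}, pointed out that its role had not been explained. The growth rate itself can be computed under other hypotheses \cite{GR,Pu}. Deshpande \cite{D} approached the question through a finite horizon game in which the market picks a probability measure, and he linked the MMM to the riskless strategy. His market can pick the MMM whether or not the factor is stable under it, so the meaning of stability was left open.

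We show that stability decides whether the factor is worth observing. The factor equation under the MMM is the equation that rebuilds the factor from the returns and the unspanned shocks. If it is unstable, ever finer digits of the initial value come to matter, and an investor who does not know them can keep losing. We compute the rate of this loss.

Let $W$ be a $d$-dimensional Brownian motion under $\PP$. The market has a bond with constant rate $r$, $m$ stocks and $n$ factors:
\begin{equation}\label{model}
\frac{dS^i(t)}{S^i(t)}=\big(r+\delta^i(X(t))\big)dt+(\Sigma\,dW(t))^i,\qquad dX(t)=\beta(X(t))dt+\Lambda\,dW(t).
\end{equation}
The matrices $\Sigma,\Lambda$ are constant and $\Sigma\Sigma'>0$, where $'$ denotes transposition. We discard redundant noise, so that the rows of $\Sigma$ and $\Lambda$ together span $\R^d$. The market is complete when $d=m$. Throughout we assume the following.
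\begin{itemize}
\item[(A1)] $\beta$ and $\delta$ are $C^\infty$, and each of their derivatives of order at least one is bounded.
\item[(A2)] $x'R\beta(x)\le C-c|x|^2$ for some positive definite matrix $R$ and some $c,C>0$.
\item[(A3)] Either $\Lambda\Lambda'>0$, or $\beta(x)=b+Bx$ with $(B,\Lambda)$ controllable.
\end{itemize}
Then $X$ has a unique invariant law $\mu$. We take $X(0)\sim\mu$, independent of $W$. Put
\[
\zeta=\Sigma'(\Sigma\Sigma')^{-1}\delta,\qquad g=\beta-\Lambda\zeta,\qquad Y(t)=W(t)+\int_0^t\zeta(X(s))ds.
\]
The MMM $\PP^*$ has density process $\mathcal E(-\int\zeta(X)'dW)$. Under it $Y$ is a Brownian motion independent of $X(0)$. In terms of $Y$,
\begin{equation}\label{flow}
dX(t)=g(X(t))dt+\Lambda\,dY(t),\qquad \frac{dV^h(t)}{V^h(t)}=r\,dt+h(t)'\Sigma\,dY(t),\quad V^h(0)=1.
\end{equation}
For each continuous path $Y$ the first equation defines diffeomorphisms $\varphi_t:X(0)\mapsto X(t)$. We call them the \emph{MMM flow}.

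The informed investor has the usual filtration $\cG_t=\sigma(S(u),X(u);u\le t)$. The uninformed investor has $\cY_t=\sigma(Y(u);u\le t)$, which is generated by the prices and by the component of $W$ orthogonal to the rows of $\Sigma$. Thus $\cG_t=\sigma(X(0))\vee\cY_t$. In a complete market $\cY$ is the price filtration $\cS$. For a filtration $\cA$, let $J^{\cA}_T(\theta)$ be the supremum of $J(h,T;\theta)$ over $\cA$-progressive $h$ with $\int_0^T|h|^2dt<\infty$ a.s. Let
\[
\rho^{\cA}(\theta)=\lim_{T\to\infty}T^{-1}J_T^{\cA}(\theta).
\]
Whenever we give a formula for $\rho^{\cA}$, existence of the limit is part of the claim.

As in \cite{D}, we let the market choose a probability measure $N$. It will range over a class $\cN$ of stationary laws of $(X,dY)$ that contains $\PP$. Each $N$ has relative entropy rates $\gamma(N)$ with respect to the MMM and $e(N)$ with respect to $\PP$. Under $N$ the MMM flow has a mean sum of positive Lyapunov exponents $\lambda^+(N)$ and a fibre entropy $\kappa(N)$. The definitions are in Sections 2 and 3.

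\begin{thm}\label{main}
Assume (A1)--(A3).

(i) Whether or not the market is complete,
\[
\rho^{\cG}(0)-\rho^{\cY}(0)=\frac12\lim_{t\to\infty}E\big|\zeta(X(t))-E[\zeta(X(t))\mid\cY_t]\big|^2=\lambda^+(\PP)-\kappa(\PP).
\]

(ii) If $d=m$, then for every $\theta>0$,
\begin{align}
\rho^{\cG}(\theta)&=r+\min_{N\in\cN}\Big\{\gamma(N)+\frac2\theta e(N)\Big\},\label{full}\\
\rho^{\cY}(\theta)&=r+\min_{N\in\cN}\Big\{\gamma(N)+\frac2\theta e(N)-\big(\lambda^+(N)-\kappa(N)\big)\Big\}.\label{hid}
\end{align}
The two rates agree if and only if some minimizer in \eqref{hid} satisfies Pesin's formula $\kappa=\lambda^+$.
\end{thm}

With a nonlinear factor the filter is in general infinite dimensional, even when $n=1$. The growth rate can nevertheless be found in closed form.

\begin{thm}\label{scalar}
Let $n=m=d=1$, scale $X$ so that $\Lambda=1$, and assume (A1)--(A2). For $\theta>0$ let $\chi_\pm(\theta)$ be the lowest eigenvalues in $L^2(\R)$ of
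\begin{equation}\label{schr}
-\Big(1+\frac2\theta\Big)\frac{d^2}{dx^2}+g^2\pm g_x+\frac2\theta(\beta^2+\beta_x).
\end{equation}
Then
\[
\rho^{\cG}(\theta)=r+\tfrac12\chi_+(\theta),\qquad \rho^{\cS}(\theta)=r+\tfrac12\min\{\chi_+(\theta),\chi_-(\theta)\}.
\]
\end{thm}

So an investor who sees only the price does as well as an informed investor in the worse of two markets. One is the given market. The other has the same physical factor dynamics and the opposite factor drift under the MMM. Proposition \ref{near} shows that this rate is also the limit of incomplete markets as the correlation becomes perfect.

The Kuroda--Nagai model is the case $\beta(x)=b+Bx$, $\delta(x)=a+Ax-r\mathbf 1$. Their hypothesis is stability of $G=Dg=B-\Lambda\Sigma'(\Sigma\Sigma')^{-1}A$. Let $\ell(G)=\sum(\operatorname{Re}z)^+$, summed over the eigenvalues $z$ of $G$ with multiplicity.

\begin{thm}\label{linear}
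In the Kuroda--Nagai model let $B$ be stable and $(B,\Lambda)$ controllable. For every $\theta\ge0$,
\[
\limsup_{T\to\infty}T^{-1}\big(J_T^{\cG}(\theta)-J_T^{\cY}(\theta)\big)\le\ell(G),
\]
and the limit exists and equals $\ell(G)$ if $\theta=0$ or $d=m$. Hence the loss is $o(T)$ for all $\theta\ge0$ if and only if $G$ has no eigenvalue with positive real part.
\end{thm}

Our results concern growth rates of the finite horizon values. We do not treat $\theta<0$, and for $\theta>0$ in a fixed incomplete market we do not obtain an exact formula for the loss in general.

The closest earlier work is as follows. Nagai and Peng \cite{NP} solved the long-run problem under partial information in the linear Gaussian model, using the Kalman filter. Lleo and Runggaldier \cite{LR1} study separation of estimation and control for more general factors. Entropy representations such as \eqref{full} are standard; see \cite{Pu,LR2}. That the logarithmic value of information is a mutual information goes back to Kelly; see \cite{BC,AIS}. For linear systems the filtering identity in Theorem \ref{main}(i) is a known form of Bode's integral \cite{BSMK,WLH}, and stability of $G$ is the analogue of the invertibility condition of \cite{FRSW}. For nonlinear systems Y\"uksel \cite{Yu} bounds information rates from below by a mean log-Jacobian. The quantity $\lambda^+-\kappa$ is the gap in Ruelle's inequality \cite{Ru}, and Kawan \cite{Ka} uses it to bound from below the data rate needed to keep a hyperbolic set invariant. When $\delta=0$, Theorem \ref{main}(i) reduces to Pesin's formula for random diffeomorphisms, as in \cite{LY}. We know of no earlier version of the nonlinear identity for $\delta\ne0$, of \eqref{hid}, or of the formula for $\rho^{\cS}$ in Theorem \ref{scalar}.

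\medskip
\noindent{\bf Key Steps}\\
{\bf Step 1}: We express the two growth rates as the values of two games, ({\bf GF}) for full information and ({\bf GH}) for a hidden factor.\\
{\bf Step 2}: We prove that their payoffs differ by $\lambda^+-\kappa$. This gives Theorem \ref{main}.\\
{\bf Step 3}: We solve ({\bf GH}) when $g$ is affine or triangular. This gives Theorem \ref{scalar}.\\
{\bf Step 4}: We return to incomplete markets and prove Theorem \ref{linear}.

\section{Worst-case market worlds}

By discounting we may take $r=0$ in all proofs. We write $H(\cdot|\cdot)$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information and $\operatorname{Ent}$ for Shannon entropy. We often use the inequality
\begin{equation}\label{DV}
E^{\nu}\log F\le H(\nu|\tilde\nu)+\log E^{\tilde\nu}F,\qquad F\ge0.
\end{equation}
The transition density $p_1$ of $X$ at time $1$ and the density of $\mu$ satisfy
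\begin{equation}\label{bounds}
p_1(x,y)\le C,\qquad \mu(x)\ge C^{-1}e^{-C|x|^2},\qquad E\exp\Big(c\int_0^T|X|^2dt\Big)\le Ce^{CT}
\end{equation}
for some $c,C>0$; see the Appendix.

We work on the canonical space of $(X(0),Y)$, with $X(t)=\varphi_t(X(0))$ and with the continuous shifts $\sigma_t(X(0),Y)=(X(t),Y(t+\cdot)-Y(t))$. Let $\WW$ be Wiener measure, so that $\PP^*=\mu\otimes\WW$, and let $\PP_x$ be the physical law started at $x$. For a law $N$ let $N_0$ and $N^Y$ be its two marginals. With $H_T$ denoting relative entropy on the time interval $[0,T]$, put
\[
\gamma_T(N)=H_T(N|N_0\otimes\WW),\qquad \bar\gamma_T(N)=H_T(N^Y|\WW),\qquad e_T(N)=H_T\Big(N\Big|\int\PP_x\,N_0(dx)\Big).
\]
Let $I_T(N)=I(X(0);\cY_T)$ under $N$. The chain rule gives
\begin{equation}\label{chain}
\gamma_T=\bar\gamma_T+I_T,\qquad H_T(N|\PP)=H(N_0|\mu)+e_T(N).
\end{equation}
Each $f\in\{\gamma,\bar\gamma,e\}$ is convex and weakly lower semicontinuous in $N$. Indeed, relative entropy has these properties jointly, and the reference laws are affine and continuous in $N$. The chain rule and Jensen's inequality also give
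\begin{equation}\label{super}
f_{s+t}(N)\ge f_s(N)+f_t(N\circ\sigma_s^{-1}).
\end{equation}
Finally, suppose that $E^N\int_0^T|X|^2dt<\infty$ and that one of $\gamma_T(N),e_T(N)$ is finite. By F\"ollmer's formula \cite{Fo} there is a $\cG$-progressive $v$ such that $Y-\int v\,dt$ is an $N$-Brownian motion on $[0,T]$ and
\begin{equation}\label{energy}
\gamma_T(N)=\frac12E^N\int_0^T|v|^2dt,\qquad e_T(N)=\frac12E^N\int_0^T|v-\zeta(X)|^2dt.
\end{equation}

Call $N$ stationary if it is invariant under all $\sigma_t$. By \eqref{super} the rates $f(N)=\lim f_T(N)/T=\sup f_T(N)/T$ then exist. The class of \emph{market worlds} is
\[
\cN=\{N\text{ stationary}:\ E^N|X(0)|^2<\infty,\ \gamma(N)<\infty\}.
\]
By \eqref{energy} we may replace $\gamma(N)<\infty$ by $e(N)<\infty$ here. In particular $\PP\in\cN$.

\begin{lem}\label{density}
If $N\in\cN$, then $N_0$ has a density $p$ with $E^N|\log p(X(0))|<\infty$, and $H(N_0|\mu)<\infty$.
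\end{lem}
\begin{proof}
The law of $X(1)$ is $N_0$. So the entropy of $N_0$ relative to the density $\int p_1(x,\cdot)N_0(dx)$ is at most $e_1(N)<\infty$. That density is bounded, so $p$ exists and $\log^+p(X(0))$ is integrable. The second moment makes $\log^-p(X(0))$ integrable. The last claim follows from the lower bound on $\mu$.
\end{proof}

\noindent{\bf\emph{Step 1:}} We begin with a finite horizon.

\begin{lem}\label{finite}
For $\theta>0$ and every law $N$,
\[
J_T^{\cG}(\theta)\le\gamma_T(N)+\frac2\theta H_T(N|\PP),\qquad J_T^{\cY}(\theta)\le\bar\gamma_T(N)+\frac2\theta H_T(N|\PP).
\]
If $d=m$, each inequality is an equality for some $N$.
\end{lem}
\begin{proof}
Let $(\cA,f)$ be $(\cG,\gamma)$ or $(\cY,\bar\gamma)$, and let $V$ be the terminal wealth of an $\cA$-strategy. We may assume that the right side and $E[V^{-\theta/2}]$ are finite. Since $E^*[V|\cA_0]\le1$, two uses of \eqref{DV} give
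\begin{equation}\label{two}
E^N\log V\le f_T(N),\qquad -\frac2\theta\log E[V^{-\theta/2}]\le E^N\log V+\frac2\theta H_T(N|\PP).
\end{equation}
This proves the inequalities.

Let $d=m$. Put $s=2/(2+\theta)$, $Z=d\PP/d\PP^*|_{\cA_T}$, $\xi=E^*[Z^s|\cA_0]\le1$ and $V=Z^s/\xi$. By martingale representation $V$ is the terminal wealth of an $\cA$-strategy. We have $ZV^{-\theta/2}=\xi^{1/s}V$, so $c_0=E[V^{-\theta/2}]\le1$. Define $dN/d\PP=V^{-\theta/2}/c_0$. On $\cA_T$ the density $dN/d\PP^*$ is $V$ times an $\cA_0$-measurable factor. Hence
\[
f_T(N)=E^N\log V,\qquad H_T(N|\PP)=-\frac\theta2E^N\log V-\log c_0.
\]
Both are finite, since the negative part of a log-density is integrable. So \eqref{two} holds with equalities.
\end{proof}

In a complete market, $\gamma(N)$ and $\bar\gamma(N)$ are the best logarithmic growth rates of the two investors in the world $N$. The market chooses $N$ and pays for departing from $\PP$. This leads to two games.

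\medskip
\noindent Game ({\bf GF}). \emph{Minimize $\gamma(N)+\frac2\theta e(N)$ over $N\in\cN$.}

\noindent Game ({\bf GH}). \emph{Minimize $\bar\gamma(N)+\frac2\theta e(N)$ over $N\in\cN$.}

\begin{prop}\label{games}
Let $d=m$ and $\theta>0$. Both minima are attained, and they equal $\rho^{\cG}(\theta)-r$ and $\rho^{\cY}(\theta)-r$ respectively.
\end{prop}
\begin{proof}
Let $(\cA,f)$ be as above. Lemmas \ref{density} and \ref{finite} and \eqref{chain} give $\limsup J^{\cA}_T/T\le f(N)+\frac2\theta e(N)$ for all $N\in\cN$.

For the converse we average over time, as in Donsker--Varadhan theory. Let $N^T$ give equality in Lemma \ref{finite}. Taking $N=\PP$ in that lemma shows $J_T^{\cA}\le CT$. So $f_T(N^T)$ and $H_T(N^T|\PP)$ are $O(T)$. By \eqref{DV} and \eqref{bounds}, so is $E^{N^T}\int_0^T|X|^2dt$. For $0\le\tau<T$ let
\[
M^{T,\tau}=\frac1{T-\tau}\int_0^{T-\tau}N^T\circ\sigma_t^{-1}\,dt.
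\]
Put $F_t=f_t+\frac2\theta e_t$. Convexity and \eqref{super} give
\begin{equation}\label{avg}
F_\tau(M^{T,\tau})\le\frac1{T-\tau}\int_0^{T-\tau}(F_{t+\tau}-F_t)(N^T)\,dt\le\frac{\tau}{T-\tau}F_T(N^T)\le\frac{\tau}{T-\tau}J_T^{\cA}.
\end{equation}
For fixed $\tau$ and large $T$, the laws $M^{T,\tau}$ have bounded $\bar\gamma_\tau$ and bounded second moment of $X(0)$. They are therefore tight on $[0,\tau]$. They are within $O(\tau/T)$ of $M^{T,0}$ in total variation, so the laws $M^{T,0}$ are tight as $T\to\infty$.

Let $N$ be a weak limit along a sequence realizing $\liminf J_T^{\cA}/T$. It is stationary and has a finite second moment. By \eqref{avg} and lower semicontinuity, $F_\tau(N)/\tau\le\liminf J_T^{\cA}/T$ for every $\tau$. Hence $N\in\cN$ and $f(N)+\frac2\theta e(N)\le\liminf J_T^{\cA}/T$.
\end{proof}

\section{An entropy formula for game GH}

\noindent{\bf\emph{Step 2:}} Fix $N\in\cN$ and extend it to negative times by stationarity. Unless stated otherwise, expectations and entropies in this section refer to $N$. By \eqref{chain} the two payoffs differ by
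\[
\iota(N)=\gamma(N)-\bar\gamma(N)=\lim_{T\to\infty}I_T(N)/T\ge0.
\]

Let $L=\sup\|Dg\|$. The variational equations of \eqref{flow} show that $\|D\varphi_t\|\le e^{Lt}$ and that each higher derivative of $\varphi_t$ is bounded, uniformly in $x$ and $Y$. If $s_1,\dots,s_n$ are the singular values of $D\varphi_t(x)$, put
\[
\Theta_t(x)=\prod_{i=1}^n\max(1,s_i)=\max_{0\le k\le n}\|{\wedge^k}D\varphi_t(x)\|,\qquad \lambda^+(N)=\lim_{t\to\infty}\frac1tE\log\Theta_t(X(0)).
\]
The limit exists by subadditivity. By Oseledets' theorem it is the mean sum of the positive Lyapunov exponents \cite{Ar}.

Let $\tau\ge1$ be an integer and $\eps$ a negative power of $2$. Let $Q_j$ be the dyadic cube of side $\eps$ that contains $X(j\tau)$. The second moment gives $\operatorname{Ent}(Q_0)<\infty$. By the chain rule and martingale convergence,
\[
\kappa_{\tau,\eps}:=\lim_{l\to\infty}\frac1l\operatorname{Ent}(Q_0,\dots,Q_l\mid\cY_{l\tau})=\operatorname{Ent}\big(Q_0\mid Q_{-1},Q_{-2},\dots,(Y(t))_{t\in\R}\big).
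\]
The \emph{fibre entropy} $\kappa(N)$ is the Kolmogorov--Sinai entropy of $\sigma_1$ relative to $Y$. The cubes and $Y$ together generate the whole $\sigma$-field as $\eps\downarrow0$. So, by the standard properties of this entropy \cite{KL},
\begin{equation}\label{KS}
\kappa_{\tau,\eps}\uparrow\tau\kappa(N)\qquad\text{as }\eps\downarrow0.
\end{equation}

We need Yomdin's covering lemma \cite{Yo}, in the form given by Gromov \cite{Gr}. Fix integers $q\ge1$ and $1\le k\le n$. A \emph{unit chart} is a $C^q$ map $[0,1]^k\to\R^n$ whose derivatives of orders $1,\dots,q$ have norm at most $1$.

\begin{lem}[Yomdin, Gromov]\label{yomdin}
There is $C_q\ge1$, depending only on $q$ and $n$, with the following property. Let the derivatives of $f:\R^n\to\R^n$ of orders $1,\dots,q$ be bounded by $M\ge1$. Let $\Gamma$ be the image of a unit chart and $Q$ a unit cube. Then $f(\Gamma)\cap Q$ is covered by the images of at most $C_qM^{k/q}$ unit charts.
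\end{lem}

The upper bound in the next proof adapts Ruelle's counting argument \cite{Ru}. The lower bound uses Lemma \ref{yomdin} to control volumes, in the spirit of Burguet \cite{Bu}.

\begin{prop}\label{formula}
For every $N\in\cN$, $\iota(N)=\lambda^+(N)-\kappa(N)$.
\end{prop}
\begin{proof}
Let $T=l\tau$ and $\mathcal O=(Y|_{[0,T]},Q_0,\dots,Q_l)$. The cubes are functions of $X(0)$ and $Y|_{[0,T]}$. Hence $I(X(0);\mathcal O)=I_T+\operatorname{Ent}(Q_0,\dots,Q_l|\cY_T)$, and
\begin{equation}\label{total}
\lim_{l\to\infty}\frac1lI(X(0);\mathcal O)=\tau\iota+\kappa_{\tau,\eps}.
\end{equation}
We estimate the left side from above and from below.

\emph{Upper bound.} Let $\eta_j$ be the increment path of $Y$ on $[j\tau,(j+1)\tau]$, and let $f_j$ be the flow map over this interval. It depends only on $\eta_j$. Reveal the data in the order $Q_0,\eta_0,Q_1,\eta_1,\dots$. The chain rule gives
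\begin{equation}\label{seq}
I(X(0);\mathcal O)\le\operatorname{Ent}(Q_0)+\sum_{j<l}\operatorname{Ent}(Q_{j+1}|Q_j,\eta_j)+\sum_{j<l}I\big(X(0);\eta_j\mid Q_0,\dots,Q_j,\cY_{j\tau}\big).
\end{equation}

Take $\eps$ small, depending on $\tau$. By Taylor's formula $f_j(Q_j)$ lies within distance $\eps$ of an ellipsoid with semi-axes $\sqrt n\,\eps s_i$, where the $s_i$ are the singular values of $Df_j(X(j\tau))$. By comparing volumes, it meets at most $c_n\prod_i\max(1,s_i)$ cubes, where $c_n=(6\sqrt n)^n$. So each term of the first sum is at most $\log c_n+E\log\Theta_\tau(X(0))$.

For the second sum, define for a $\sigma$-field $\mathcal C$
\[
\Psi(\mathcal C)=E\,H_\tau\big(N(\eta_0\in\cdot\mid\mathcal C)\,\big|\,\WW\big).
\]
This is a relative entropy on $\mathcal C\otimes\sigma(\eta_0)$. So it is increasing in $\mathcal C$ and continuous along increasing sequences of $\sigma$-fields. If $\mathcal C\subset\mathcal C'$ and $\Psi(\mathcal C')<\infty$, then $I(\mathcal C';\eta_0|\mathcal C)=\Psi(\mathcal C')-\Psi(\mathcal C)$. Let $\cY^-_t=\sigma(Y(u);-t\le u\le0)$. The flow is invertible, so stationarity and the chain rule give
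\[
\Psi(\sigma(X(0))\vee\cY^-_{j\tau})=\gamma_{(j+1)\tau}-\gamma_{j\tau}.
\]
This sequence increases, and its averages tend to $\tau\gamma(N)$. Hence $\Psi(\sigma(X(0))\vee\cY_\infty^-)=\tau\gamma(N)<\infty$. Shifting by $j\tau$, we see that the $j$th term of the second sum is at most
\[
\tau\gamma(N)-\Psi(\sigma(Q_0)\vee\cY^-_{j\tau}).
\]
This tends to $0$ when first $j\to\infty$ and then $\eps\downarrow0$. Now \eqref{KS}, \eqref{total} and \eqref{seq} give
\[
\tau\iota+\tau\kappa\le\log c_n+E\log\Theta_\tau(X(0)).
\]
Dividing by $\tau$ and letting $\tau\to\infty$, we obtain $\iota+\kappa\le\lambda^+$. In particular $\kappa$ is finite.

\emph{Lower bound.} Fix $q$ and $\tau$, and put $M=e^{L\tau}$. In the coordinate $x/\eps$ the $i$th derivative of $f_j$ is multiplied by $\eps^{i-1}$. So for small $\eps$ all the rescaled maps $f_j$ satisfy the hypothesis of Lemma \ref{yomdin}. For a given value of $\mathcal O$ let
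\[
U(\mathcal O)=\{x:\ \varphi_{j\tau}(x)\in Q_j\text{ for }0\le j\le l\}.
\]
Let $K\subset\{1,\dots,n\}$ have $k\ge1$ elements, and let $\mathbf e_K$ be the wedge product of the corresponding basis vectors. Let $\Gamma$ be a slice of $Q_0$ parallel to those vectors. After $l$ uses of Lemma \ref{yomdin}, the rescaled set $\varphi_T(\Gamma\cap U(\mathcal O))$ is covered by at most $(C_qM^{k/q})^l$ unit charts. Each has $k$-dimensional Hausdorff measure at most $1$. Since $\varphi_T$ is injective, the area formula gives
\[
\int_{\Gamma\cap U(\mathcal O)}|({\wedge^k}D\varphi_T)\mathbf e_K|\le\eps^k(C_qM^{k/q})^l.
\]
Integrate over the parallel slices and sum over $K$. As $\Theta_T\le1+\sum_{K\ne\emptyset}|(\wedge^{|K|}D\varphi_T)\mathbf e_K|$, we get
\begin{equation}\label{vol}
\int_{U(\mathcal O)}\Theta_T(x)\,dx\le2^n(C_qM^{n/q})^l\qquad\text{for every value of }\mathcal O.
\end{equation}

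Apply \eqref{DV} to the joint law of $(X(0),\mathcal O)$ and the product of its marginals, with
\[
F(x,\mathcal O)=\mathbf 1_{U(\mathcal O)}(x)\,\Theta_T(x)/p(x).
\]
Under the joint law $X(0)\in U(\mathcal O)$ a.s. Under the product law the mean of $F$ is bounded by \eqref{vol}. Therefore
\[
I(X(0);\mathcal O)\ge E\log\Theta_T(X(0))-E\log p(X(0))-n\log2-l\Big(\log C_q+\frac{nL\tau}q\Big).
\]
The term $E\log p(X(0))$ is finite by Lemma \ref{density}. By \eqref{total} and \eqref{KS},
\[
\iota+\kappa\ge\lambda^+-\frac{\log C_q}\tau-\frac{nL}q.
\]
Let $\tau\to\infty$ and then $q\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Take $N=\PP$ and let $\hat\zeta(t)=E[\zeta(X(t))|\cY_t]$. This is the drift of $Y$ in its own filtration, so F\"ollmer's formula gives $\bar\gamma_T=\frac12E\int_0^T|\hat\zeta|^2dt$. Likewise $\gamma_T=\frac12E\int_0^T|\zeta(X)|^2dt$. By the first inequality in \eqref{two}, these bound $J_T^{\cY}(0)$ and $J_T^{\cG}(0)$. Both drifts lie in the range of $\Sigma'$, so the bounds are attained by $\Sigma'h=\hat\zeta$ and $\Sigma'h=\zeta(X)$. Hence
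\[
J^{\cG}_T(0)-J^{\cY}_T(0)=I_T(\PP)=\frac12\int_0^TE|\zeta(X(t))-\hat\zeta(t)|^2dt.
\]
The integrand is nonincreasing by stationarity. Proposition \ref{formula} now gives (i).

(ii) The two formulas follow from Propositions \ref{games} and \ref{formula}. If a minimizer in \eqref{hid} has $\iota=0$, then $\rho^{\cY}\ge\rho^{\cG}$, so the rates agree. Conversely, a minimizer $N$ in \eqref{full} satisfies $\rho^{\cY}\le\rho^{\cG}-\iota(N)$. If the rates agree, then $\iota(N)=0$ and $N$ is also a minimizer in \eqref{hid}.
\end{proof}

\begin{rem}
Minimality of the martingale measure enters in (i): it places the drift of $Y$ in the range of $\Sigma'$, where it can be traded. Since $\cS_t\subset\cY_t$, a logarithmic investor who sees only prices loses at a rate of at least $\lambda^+(\PP)-\kappa(\PP)$.
\end{rem}

\section{Solving game GH}

\noindent{\bf\emph{Step 3:}} For some flows the entropy term can be eliminated.

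\begin{lem}\label{jac}
Suppose that, in some linear coordinates, $x=(x^1,\dots,x^k)$ splits into blocks and $g^i$ depends only on $x^1,\dots,x^i$. Then for $N\in\cN$ and $K\subset\{1,\dots,k\}$,
\[
I_T(N)\ge T\,E^N\sum_{i\in K}\operatorname{tr}\partial_ig^i(X(0)).
\]
\end{lem}
\begin{proof}
Let $\pi_i(x)$ be the conditional density of $x^i$ given $x^1,\dots,x^{i-1}$ under $N_0$. By Lemma \ref{density}, $N_0$ has finite entropy relative to a standard Gaussian, and hence so do its marginals. So $\log\pi_i(X(0))$ is integrable. Put
\[
F_i(x,Y)=\pi_i(\varphi_T(x))\,\det\partial_i\varphi^i_T(x)\,/\,\pi_i(x).
\]
This depends on $x$ only through $x^1,\dots,x^i$. The map $x^i\mapsto\varphi_T^i(x)$ is a diffeomorphism, so $\int F_i\pi_i\,dx^i\le1$. Integrating out $x^k,\dots,x^1$ in turn shows that $F=\prod_{i\in K}F_i$ has mean at most $1$ under $N_0\otimes N^Y$. By stationarity and Liouville's formula, $E^N\log F_i=T\,E^N\operatorname{tr}\partial_ig^i(X(0))$. Apply \eqref{DV}.
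\end{proof}

\begin{prop}\label{tri}
(a) If $g$ is affine with matrix $G$, then $\iota(N)=\ell(G)$ for all $N\in\cN$. So $\rho^{\cG}(\theta)-\rho^{\cY}(\theta)=\ell(G)$ for $\theta=0$, and for every $\theta>0$ if $d=m$.

(b) Let $d=m$ and $\theta>0$. If each coordinate $g^i$ depends only on $x^1,\dots,x^i$, then
\[
\rho^{\cY}(\theta)=r+\min_{K\subset\{1,\dots,n\}}\ \inf_{N\in\cN}\Big\{\gamma(N)+\frac2\theta e(N)-E^N\sum_{i\in K}\partial_ig^i(X(0))\Big\}.
\]
\end{prop}

Part (a) allows nonlinear risk premia. By \eqref{energy}, each infimum in (b) is a fully observed ergodic control problem with state $X$ and control $v$.

\begin{proof}
(a) Here $\lambda^+(N)=\ell(G)$, so $\iota\le\ell(G)$ by Proposition \ref{formula}. Split $\R^n$ into the unstable subspace of $G$ and its invariant complement. Lemma \ref{jac}, applied to the unstable block, gives $\iota\ge\ell(G)$.

(b) The inequality $\le$ follows from Proposition \ref{games} and Lemma \ref{jac}. For the converse fix $N\in\cN$. The Lyapunov exponents of a triangular system are the time averages $\lambda_i$ of the diagonal entries $\partial_ig^i(X(t))$ \cite{Ar}. Condition on the shift-invariant random set $\mathbf K=\{i:\lambda_i>0\}$, and write $N=\sum_Kw_KN^K$ with $w_K>0$. Each $N^K$ is stationary, and
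\[
\sum_Kw_K\gamma_T(N^K)=\gamma_T(N)+I(\mathbf K;\cY_T\mid X(0))\le\gamma_T(N)+n\log2.
\]
The same holds for $e_T$. So $N^K\in\cN$. Since $\iota\le\lambda^+$,
\[
\Big(\gamma+\frac2\theta e-\iota\Big)(N)\ge\sum_Kw_K\Big\{\gamma(N^K)+\frac2\theta e(N^K)-E^{N^K}\sum_{i\in K}\partial_ig^i(X(0))\Big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{scalar}]
Put $s_+=0$, $s_-=1$ and $\omega=1+2/\theta$. By \eqref{full} and Proposition \ref{tri}(b), it suffices to show that
\begin{equation}\label{goal}
\min_{N\in\cN}\Big\{\gamma(N)+\frac2\theta e(N)-s_\pm E^Ng_x(X(0))\Big\}=\frac12\chi_\pm.
\end{equation}
By (A1)--(A2) the potential $U_\pm$ in \eqref{schr} lies between $cx^2-C$ and $C(1+x^2)$. So there is a positive normalized ground state $\psi$, and $\int x^2\psi^2dx<\infty$. The function $w=\psi_x/\psi$ solves
\begin{equation}\label{ricc}
\omega(w_x+w^2)=U_\pm-\chi_\pm.
\end{equation}
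It has at most linear growth (see the Appendix), so $w_x$ has at most quadratic growth.

Let $N\in\cN$, and let $u=g(X)+v$ be the drift of $X$, with $v$ as in \eqref{energy}. For $f\in\{g,\beta,w\}$ apply It\^o's formula to a primitive of $f$. Stationarity gives $E^N\int_0^T(2fu+f_x)dt=0$. Using this three times, and then \eqref{ricc}, we find
\begin{align*}
2\Big(\gamma_T+\frac2\theta e_T-s_\pm TE^Ng_x\Big)&=E^N\int_0^T\Big[(u-g)^2+\frac2\theta(u-\beta)^2-2s_\pm g_x\Big]dt\\
&=E^N\int_0^T\big[\omega u^2+U_\pm\big]dt=T\chi_\pm+\omega E^N\int_0^T(u-w)^2dt.
\end{align*}
This gives $\ge$ in \eqref{goal}. The diffusion with drift $w$ and unit volatility is recurrent with invariant density $\psi^2$. Its stationary law, with $dY=dX-g(X)dt$, belongs to $\cN$ and gives equality.
\end{proof}

We can now say what mean reversion under the MMM means for a nonlinear factor. Condition (a) below is the one assumed in \cite{N}.

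\begin{cor}
In the setting of Theorem \ref{scalar}, let $\Delta(\theta)=\rho^{\cG}(\theta)-\rho^{\cS}(\theta)$.

(a) If $xg(x)\le C-cx^2$ for some $c,C>0$, then $\Delta(\theta)=0$ for all large $\theta$.

(b) If $xg(x)\ge cx^2-C$ for some $c,C>0$, then $\liminf_{\theta\to\infty}\Delta(\theta)>0$.

(c) As $\theta\downarrow0$, $\Delta(\theta)\to(\int g_x\,d\mu)^+$.
\end{cor}
\begin{proof}
We have $\Delta=\frac12(\chi_+-\chi_-)^+$. The quadratic form of \eqref{schr} is
\[
\int(\psi_x\mp g\psi)^2dx+\frac2\theta\int(\psi_x-\beta\psi)^2dx.
\]
In case (a) the test function $\exp\int_0^xg$ gives $\chi_+=O(1/\theta)$. Also $\chi_-$ is at least the lowest eigenvalue of $-d^2/dx^2+g^2-g_x$. That eigenvalue is positive, because the spectrum is discrete and $\exp(-\int_0^xg)\notin L^2$. Case (b) follows on replacing $g$ by $-g$.

For (c), the test function $\sqrt\mu$ gives $\chi_\pm\le\int(\beta\mp g)^2d\mu$. So the ground states satisfy $\int(\psi_x-\beta\psi)^2dx=O(\theta)$. By the spectral gap of this last form they converge to $\sqrt\mu$ in $L^2$. Lower semicontinuity of the first form gives $\chi_\pm\to\int(\beta\mp g)^2d\mu$. The difference of these limits is $-4\int\beta g\,d\mu=2\int g_x\,d\mu$.
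\end{proof}

\begin{rem}
Let $\beta(x)=-2x$ and $g(x)=2\arctan x-x$. Condition (a) holds, while $g_x\ge1-2x^2$ gives $\int g_xd\mu\ge1/2$. So the factor has positive long-run value for small $\theta$ and none for large $\theta$. By Proposition \ref{tri}(a), this cannot happen in a complete linear model.
\end{rem}

\noindent{\bf\emph{Step 4:}} We now allow $d>m$ and $\theta>0$.

\begin{proof}[Proof of Theorem \ref{linear}]
The cases $\theta=0$ and $d=m$ are in Proposition \ref{tri}(a). Let $\theta>0$ and $T\ge2$. We use \cite[Theorem 2.2]{KS} for the utility $-x^{-\theta/2}$ in the filtration $\cY$. It gives an optimal terminal wealth $\hat V>0$, and $E[\hat V^{-\theta/2}V/\hat V]\le E[\hat V^{-\theta/2}]$ for every terminal wealth $V$ of a $\cY$-strategy. Let $dN/d\PP$ be proportional to $\hat V^{-\theta/2}$, so that $E^N[V/\hat V]\le1$. The choice $V=1$ gives $E^N\log\hat V\ge0$. As in Lemma \ref{finite},
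\[
J_T^{\cY}=E^N\log\hat V+\frac2\theta H_T(N|\PP),
\]
with both terms finite. Hence $H_T(N|\PP)\le CT$, and $E^N|X(0)|^2\le CT$ by \eqref{DV}.

Let $V=V(X(0),Y)$ come from a $\cG$-strategy. For $\mu$-almost every $x$, $V(x,\cdot)$ comes from a $\cY$-strategy. So $V/\hat V$ has mean at most $1$ under $N_0\otimes N^Y$. By \eqref{DV}, $E^N\log(V/\hat V)\le I_T(N)$; this is the argument of \cite{BC}. With the second inequality in \eqref{two} we get
\[
J_T^{\cG}\le J_T^{\cY}+I_T(N).
\]

The density $dN/d\PP$ is $\cY_T$-measurable, so the law of $X(0)$ given $\cY_T$ is the same under $N$ and $\PP$. By Bayes' formula and $D\varphi_t=e^{tG}$, it is Gaussian with the deterministic inverse covariance
\[
\Pi_T=\operatorname{Cov}(\mu)^{-1}+\int_0^Te^{tG'}A'(\Sigma\Sigma')^{-1}Ae^{tG}dt.
\]
The differential entropy of $N_0$ is at most $C\log T$ by the second moment bound. So $I_T(N)\le C\log T+\frac12\log\det\Pi_T$. Hadamard's inequality, in a basis of generalized eigenvectors of $G$, gives $\frac12\log\det\Pi_T\le T\ell(G)+C\log T$.
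\end{proof}

Finally we show that the rate in Theorem \ref{scalar} is stable under a small unspanned noise, even if the investor cannot see that noise. Keep $\beta$ and the stock equation as in that theorem, with the stock driven by $W^1$. For $0<\varrho\le1$ let
\[
dX=\beta(X)dt+\varrho\,dW^1+\sqrt{1-\varrho^2}\,dW^2,
\]
and let $J_T^{\cS,\varrho}(\theta)$ be the value for an investor who sees only the price.

\begin{prop}\label{near}
Let $\theta>0$, $T_j\to\infty$ and $\varrho_j\to1$. Then $J_{T_j}^{\cS,\varrho_j}(\theta)/T_j\to r+\frac12\min\{\chi_+(\theta),\chi_-(\theta)\}$, where $\chi_\pm$ are computed at $\varrho=1$.
\end{prop}
\begin{proof}
The drift under the MMM is $g^\varrho=\beta-\varrho\zeta$, where $\zeta=\beta-g$. For either sign take $w$ as in \eqref{ricc}. Let $N$ be the stationary world with $v=((w-g^\varrho)(X)/\varrho,0)$. In it $X$ has drift $w$ and density $\psi^2$. Since $J^{\cS}\le J^{\cY}$, Lemmas \ref{finite} and \ref{jac} give
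\[
\frac{J_T^{\cS,\varrho}}T\le\int\Big[\frac{(w-g^\varrho)^2}{2\varrho^2}+\frac{(w-\beta)^2}{\theta\varrho^2}-s_\pm g^\varrho_x\Big]\psi^2dx+\frac{2H(\psi^2dx|\mu)}{\theta T}.
\]
The right side tends to $\chi_\pm/2$.

For the lower bound, note that the price filtration is generated by $Y^1$, so the market is complete in it. The proof of Lemma \ref{finite} gives a law $N^j$ for which $J_{T_j}^{\cS,\varrho_j}$ is the entropy of its $Y^1$-marginal relative to Wiener measure, plus $\frac2\theta H_{T_j}(N^j|\PP^{\varrho_j})$. Project $N^j$ onto the path $(X,Y^1)$; this does not increase the second term.

Now repeat the averaging in Proposition \ref{games} on this path space, with $e_t$ defined by the laws $\PP_x^{\varrho_j}$ of $(X,Y^1)$. The Markov property still gives \eqref{super}. The physical law of $X$ does not depend on $\varrho$, so the moment bound is uniform, and the bound on $e_\tau$ makes the $X$-marginals tight. The map $(x,\varrho)\mapsto\PP^\varrho_x$ is weakly continuous, so lower semicontinuity still applies. We obtain a stationary limit $N$ with finite second moment and
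\[
\bar\gamma(N)+\frac2\theta e(N)\le\liminf_jJ_{T_j}^{\cS,\varrho_j}/T_j,
\]
where $\bar\gamma$ and $e$ refer to $\varrho=1$. As $e(N)<\infty$, this law is carried by solutions of $dX=g(X)dt+dY^1$. It is therefore a market world of the complete model. By Proposition \ref{games} and Theorem \ref{scalar}, the left side is at least $\frac12\min\{\chi_+,\chi_-\}$.
\end{proof}

\appendix
\section{Two estimates}

\emph{Proof of \eqref{bounds}.} Under (A3),
\[
C^{-1}e^{-C(|x|^2+|y|^2)}\le p_1(x,y)\le C.
\]
In the linear case $p_1$ is a nondegenerate Gaussian density. In the elliptic case this follows from the two-sided Gaussian bounds for Lipschitz drift, centred on the deterministic flow, in \cite{MPZ}.

Let $\mathcal L$ be the physical generator and $\phi(x)=\alpha x'Rx$. For small $\alpha>0$, (A2) gives $\mathcal L\phi+\frac12|\Lambda'D\phi|^2\le C-c|x|^2$. Hence $\mathcal Le^\phi\le C-e^\phi$, with a larger $C$. So there is an invariant law with $\int e^\phi d\mu<\infty$, and it is unique because $p_1>0$. The identity $\mu(y)=\int p_1(x,y)\mu(dx)$ gives its lower bound. Finally, $\exp\{\phi(X(t))+c\int_0^t|X|^2ds-Ct\}$ is a supermartingale, which gives the exponential moment.

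\medskip
\emph{Linear growth of $w$.} Fix $x_0$. By \eqref{ricc}, $|w_x+w^2|\le M^2$ on $[x_0-1,x_0+1]$, with $M=C(1+|x_0|)$. Wherever $|w|\ge2M$ in this interval, $w_x\le-\frac34w^2$. If $w(x_0)\le-2M-2$, then $w$ would blow up within distance $2/3$ to the right of $x_0$. If $w(x_0)\ge2M+2$, it would blow up to the left. Since $w$ is finite everywhere, $|w(x_0)|<2M+2$.

\end{document}
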